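# Frequentist Coverage at Bayesian Volume: Bayes-Assisted Confidence Regions in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist, assisted by Bayes (FAB) methods use a prior to shrink a confidence region while keeping its coverage at every parameter value. For a scalar the possible gain is small, however informative the prior. We show that in high dimension essentially the whole Bayesian gain is available. For a Gaussian mean, we construct regions with finite-sample frequentist coverage whose volume per coordinate, under the prior, is asymptotically no larger than that of the smallest Bayesian credible region. This holds for horseshoe priors and for all log-concave priors that meet a non-degeneracy condition, with arbitrary dependence between coordinates. A single procedure, which is given no prior, achieves the same for all non-degenerate stationary priors. We also show that the classical FAB region lacks this property, that for some smooth priors no valid region has it, and that the worst-case rate of convergence is polylogarithmic. The construction applies directly to the rectifier in prediction-powered inference.

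## 1. Introduction

Prediction-powered inference (PPI; Angelopoulos et al., 2023) corrects machine learning predictions with a small labelled sample. When unlabelled data are plentiful, the remaining uncertainty concerns the bias of the predictions, called the rectifier. Cortinovis and Caron (2025) proposed FAB-PPI, which gives the rectifier a horseshoe prior and uses Pratt's (1961, 1963) construction to retain frequentist coverage. For a vector rectifier, they take independent horseshoe priors and a union bound. This raises a basic question: how much of the precision that a Bayesian obtains from such a prior can be kept by a method that must remain valid when the prior is wrong?

Formally, let $W\sim\mathcal N(\beta,I_d)$ and $\alpha\in(0,1)$. A region $\mathcal R(W)$ is *valid* if
$$\Pr\nolimits_\beta(\beta\in\mathcal R(W))\ge 1-\alpha\qquad\text{for every }\beta\in\mathbb R^d. \tag{1}$$
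Given a proper prior $\pi_0$ and $\gamma\in(0,1)$, a region $\mathcal D(W)$ is *$\gamma$-credible* if its posterior probability is almost surely at least $\gamma$. Regions are jointly measurable in $(\beta,w)$, and we compare them by their volume per coordinate,
$$\operatorname{size}(\mathcal R)=\operatorname{vol}(\mathcal R)^{1/d}.$$
The size of the classical ball tends to $\sqrt{2\pi e}$. Credible regions can be arbitrarily smaller, but generally violate (1).

We introduce score-based FAB (SFAB) regions, which close this gap. They are:

- **Valid**, in the sense of (1), in every dimension.
- **As small as Bayes.** For a large class of priors, $\operatorname{size}(\mathcal R)\le(1+o_P(1))\operatorname{size}(\mathcal D)$ under the prior, for every credible region $\mathcal D$ (Theorem 4.6 and Corollary 4.7).
- **Adaptive.** One procedure achieves this simultaneously for all non-degenerate stationary priors (Theorem 4.8).
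- **Robust.** For every observation, they lie inside the classical ball of error level $\alpha(1-o(1))$.

The comparison involves no inflation constant, and no parameter values are excluded from the coverage guarantee.

Sections 2 and 3 cover earlier work and background. Section 4 gives the construction and the main results. Section 5 compares SFAB with other regions and establishes limits on what is possible, and Section 6 lists open problems. Proofs are in the supplementary sections, prefixed by S.

## 2. Related Work

Pratt (1961, 1963) minimised prior expected volume subject to (1). His approach was developed by Brown et al. (1995) and named FAB by Yu and Hoff (2018). Cortinovis and Caron (2024) made it robust through heavy-tailed priors. Multivariate regions of reduced volume include those of Tseng and Brown (1997) and Efron (2006); see Casella and Hwang (2012) for a survey. The benchmark in that literature is the classical ball.

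Closest to our work are confidence balls based on risk estimation (Stein, 1981; Li, 1989; Beran and Dümbgen, 1998; Robins and van der Vaart, 2006; Bellec and Zhang, 2021). Their radius tracks the loss of an estimator. They can match the Bayesian volume when the posterior resembles an isotropic Gaussian, but can otherwise miss the Bayesian size by an arbitrarily large factor (Section 5.1).

Other approaches weaken (1). Szabó et al. (2015) and van der Pas et al. (2017) prove coverage of inflated credible sets under restrictions on the truth. Kim and Sen (2026) construct optimal empirical Bayes sets with coverage on average over the prior. To our knowledge, no earlier region satisfies (1) and attains the Bayesian size for general log-concave priors, or even for general i.i.d. priors.

Several of our tools are borrowed. The volume bound is the variational likelihood bound for diffusion models (Sohl-Dickstein et al., 2015; Song et al., 2021). We estimate it using Gaussian data fission (Leiner et al., 2025) and the link between Stein's risk estimate and score matching (see Ghosh et al., 2025). Our analysis uses the heat-flow map of Kim and Milman (2012). It was inspired by the log-convexity theorem of Klartag and Putterman (2023) and by Carleman estimates for backward uniqueness (Lions and Malgrange, 1960). Polynomial approximation under log-concave laws is studied by Bizeul and Klartag (2025) and in Appendix H of arXiv:2612.27425. Because (1) concerns every $\beta$, we need approximants with a global Lipschitz bound instead.

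## 3. Background

### 3.1 Prediction-Powered Inference

Let $f$ be a predictor and let $\theta^\star\in\mathbb R^d$ solve $\mathbb E[\mathcal L'_\theta(X,Y)]=0$. PPI writes the left-hand side as $m_\theta+\Delta_\theta$. The term $m_\theta=\mathbb E[\mathcal L'_\theta(X,f(X))]$ is estimated from $N$ unlabelled points, and the rectifier $\Delta_\theta$ from $n$ labelled points. If the estimator $\widehat\Delta_\theta$ has covariance $\Sigma$, then $W=\Sigma^{-1/2}\widehat\Delta_\theta$ is approximately $\mathcal N(\beta,I_d)$ with $\beta=\Sigma^{-1/2}\Delta_\theta$. We work in this Gaussian model and return to PPI in Section 4.5.

### 3.2 Bayes-Optimal Confidence Regions

Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$, and let $p_1=\pi_0*\phi_1$. The FAB region accepts $\beta$ when $p_1(W)/\phi_1(W-\beta)$ is at most its $(1-\alpha)$-quantile under $\beta$. It minimises prior expected volume.

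Expected volume, however, leaves limited room for improvement. By Pratt's argument, every valid region satisfies
$$\mathbb E_\beta[\operatorname{vol}\mathcal R(W)]\ge\int_{\mathbb R^d}\Phi(z_{1-\alpha}-|u|)\,du$$
at every $\beta$, and the $d$-th root of the right-hand side tends to $\sqrt{2\pi}$. In high dimension this expectation can be dominated by exponentially rare observations. We therefore study log-volume, which reflects the region that is typically reported.

### 3.3 Scores and Posterior Entropy

Let $W_t=\beta+B_t$, where $B$ is a Brownian motion independent of $\beta$, so that $W=W_1$. Write $P_tg=g*\phi_t$. Unsubscripted $\mathbb E$ and $\Pr$ refer to the joint law with $\beta\sim\pi_0$. Then $W_t$ has density $p_t=\pi_0*\phi_t$ and score $s_t=\nabla\log p_t$. Tweedie's formulae give
$$s_t(W_t)=-\frac{\mathbb E[B_t\mid W_t]}{t},\qquad \nabla s_t(x)=\frac{\operatorname{cov}(\beta\mid W_t=x)}{t^2}-\frac{I_d}{t}. \tag{2}$$

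Let $\|\cdot\|_t$ be the norm of $L^2(p_t)$. The Fisher information $J(t)=\|s_t\|_t^2$ is nonincreasing and at most $d/t$. Define
$$\Gamma(\eta)=\frac12\int_0^\eta J(t)\,dt.$$
When the entropies are finite, $\Gamma(\eta)$ is the entropy that the prior gains from added noise of variance $\eta$. If $\Gamma(1)<\infty$, the posterior has a density, and its average entropy is (Section S1.1)
$$H:=-\mathbb E\log\pi_0(\beta\mid W)=\frac d2\log(2\pi e)-\Gamma(1). \tag{3}$$

## 4. Score-Based FAB

### 4.1 Volume Certificates

**Definition 4.1.** A *certificate* with scale $\varsigma\ge4$ is a pair of measurable functions $\xi(\beta,w)$ and $L(w)$, with $L$ bounded, such that for all $\beta$ and $w$,
$$\mathbb E_\beta[\xi(\beta,W)^2]\le\varsigma^2,\qquad \int e^{-\xi(\beta',w)}\,d\beta'\le e^{L(w)}.$$
With $\varepsilon=\alpha/(2\sqrt d)$ and $b=\varsigma/\sqrt\varepsilon$, its region is
$$\mathcal R(w)=\left\{\beta:\ \xi(\beta,w)\le b,\ \ |w-\beta|^2\le\chi^2_{d,1-\alpha+\varepsilon}\right\}. \tag{4}$$

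**Lemma 4.2.** *The region (4) is valid, and $\log\operatorname{vol}\mathcal R(w)\le L(w)+b$. For every prior with $\Gamma(1)<\infty$ and every $\gamma$-credible region $\mathcal D$,*
$$\mathbb E\log^+\frac{\operatorname{vol}\mathcal R(W)}{\operatorname{vol}\mathcal D(W)}\le\frac2\gamma\big(\mathbb EL(W)-H+2b\big).$$

It therefore suffices to find a certificate with $b=o(d)$ and $\mathbb EL\le H+o(d)$. By (3), $H$ depends on the Fisher information at noise levels *below* that of the data. We can simulate noisier data, but not cleaner data. This is the main obstacle.

### 4.2 SFAB Confidence Regions

For a vector field $g:\mathbb R^d\to\mathbb R^d$, put
$$\|g\|_*=\max\left\{d^{-1/2}\sup|g|,\ \operatorname{Lip}(g)\right\}.$$
Algorithm 1 models the score at time $t_i$ by a smoothed field $v_i=P_2g_i$. The smoothing allows the score-matching loss of $v_i$ at time $t_i\le 1$ to be estimated without bias from $W$ alone.

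> **Algorithm 1: SFAB region**
>
> **Input:** observation $w$; level $\alpha$; a step $\eta$ with $1/\eta\in\mathbb N$; fields $g_1,\dots,g_{1/\eta}$ with $\|g_i\|_*\le M$, where $M\ge1$.
>
> 1. Set $t_i=i\eta$ and $v_i=P_2g_i$.
> 2. For a Brownian bridge $(x_t)_{t\in[0,1]}$ from $\beta$ to $w$, set
> $$S(\beta,w)=\mathbb E\sum_i\Big[\langle v_i(x_{t_i}),x_{t_i}-x_{t_{i-1}}\rangle+\frac\eta2|v_i(x_{t_i})|^2\Big].$$
> 3. Let $G_i,G_i'$ be centred and jointly Gaussian, each with covariance $(1+t_i)I_d$ and with cross-covariance $-(1-t_i)I_d$. Set
> $$T(w)=\eta\sum_i\mathbb E\Big[\operatorname{div}g_i(w+G_i)+\frac12\langle g_i(w+G_i),g_i(w+G_i')\rangle\Big].$$
> 4. Set $\varsigma=7M^2\sqrt{d/\eta}$ and
> $$\xi(\beta,w)=\frac{|w-\beta|^2-d}{2}+S(\beta,w)-T(w),\qquad L(w)=\frac d2\log(2\pi e)+T(w).$$
>
> **Output:** the region (4).

The expectations in Algorithm 1 are over auxiliary Gaussian variables only.

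**Proposition 4.3 (Coverage and oracle inequality).** *For any input fields, $(\xi,L)$ is a certificate with scale $\varsigma$. For every prior with $\Gamma(1)<\infty$,*
$$\mathbb EL(W)-H\le\Gamma(\eta)+\frac\eta2\sum_i\|v_i-s_{t_i}\|_{t_i}^2.$$

Coverage thus holds for any score model, while the excess log-volume is controlled by its score-matching error.

### 4.3 Choosing the Prior

We ask that the Bayes denoiser be Lipschitz at each noise level.

**Assumption 4.4.** For some integer $\kappa\ge1$, $\operatorname{cov}(\beta\mid W_t=x)\preceq(1+\kappa)\,tI_d$ for all $x\in\mathbb R^d$ and $t\in(0,3]$.

By (2), this is equivalent to $\operatorname{Lip}(s_t)\le\kappa/t$. Every log-concave prior satisfies it with $\kappa=1$. Independent horseshoe priors with scales at least $\tau_0>0$ satisfy it with $\kappa$ depending only on $\tau_0$ (Section S1.2). The assumption is preserved by products, translations and rotations.

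We must also exclude priors that are nearly singular, such as a point mass, whose credible regions have no volume. Call a sequence of priors on $\mathbb R^d$, $d\to\infty$, *non-degenerate* if
$$\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \Gamma(\eta)/d=0. \tag{5}$$
This holds for the horseshoe priors above. It also holds whenever the prior has Fisher information $J(0)=O(d)$, since $\Gamma(\eta)\le\eta J(0)/2$. One example is $\pi_0(\beta)\propto\exp(-\|A\beta\|_1)$, where $A$ has full column rank, $O(d)$ rows and bounded operator norm. This covers lasso and fused lasso priors.

### 4.4 Theoretical Properties

The central technical result is that Lipschitz scores can be approximated by the smoothed fields of Algorithm 1, with constants that do not depend on the dimension.

**Theorem 4.5 (Dimension-free approximation).** *For each $\kappa$ there is $\eta_0>0$ with the following property. Let $d\ge 1$, let $\pi_0$ satisfy Assumption 4.4, and let $\eta\le\eta_0$ with $1/\eta\in\mathbb N$. For each $t\in\{\eta,2\eta,\dots,1\}$ there is a field $g$ with*
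$$\|P_2g-s_t\|_t^2\le\eta d,\qquad \|g\|_*\le\exp(\eta^{-203\kappa}).$$

The proof constructs $g$ by finitely many Gaussian smoothings and conditional expectations. Our main result follows.

**Theorem 4.6 (Frequentist coverage at Bayesian volume).** *Let $d\ge d_0(\kappa,\alpha)$ and $\eta_d=(\log d)^{-1/(204\kappa)}$. For every prior on $\mathbb R^d$ satisfying Assumption 4.4, there is a valid SFAB region $\mathcal R$ such that, for every $\gamma\in(0,1)$ and every $\gamma$-credible region $\mathcal D$,*
$$\mathbb E\log^+\frac{\operatorname{size}\mathcal R(W)}{\operatorname{size}\mathcal D(W)}\le\frac2\gamma\left(\frac{\Gamma(\eta_d)}d+\eta_d\right).$$

**Corollary 4.7 (Optimality).** *Consider a non-degenerate sequence of priors satisfying Assumption 4.4 with fixed $\kappa$, and fix $\alpha$, $\gamma$ and $r>1$. For any $\gamma$-credible regions $\mathcal D$ and any valid regions $\mathcal R'$, the regions of Theorem 4.6 satisfy*
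$$\Pr\big(\operatorname{size}\mathcal R\le r\operatorname{size}\mathcal D\big)\to1,\qquad \liminf_{d\to\infty}\Pr\big(\operatorname{size}\mathcal R\le r\operatorname{size}\mathcal R'\big)\ge1-\alpha .$$

The allowance of $\alpha$ in the second statement reflects the fact that a valid competitor may be empty with probability $\alpha$.

For stationary priors we can dispense with Assumption 4.4, and with knowledge of the prior.

**Theorem 4.8 (Adaptation).** *There is a sequence of valid regions $\mathcal R_d$, depending only on $\alpha$, with the following property. Let $(\beta_k)_{k\in\mathbb Z}$ be any stationary real process, let $\pi_0$ be the law of $(\beta_1,\dots,\beta_d)$, and suppose that $\Gamma(1)=O(d)$. Then, for every fixed $\gamma$ and all $\gamma$-credible regions $\mathcal D_d$,*
$$\mathbb E\log^+\frac{\operatorname{size}\mathcal R_d(W)}{\operatorname{size}\mathcal D_d(W)}\longrightarrow0 .$$

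The condition $\Gamma(1)=O(d)$ follows from (5). It also holds if $\mathbb E\log(1+|\beta_1|)<\infty$ and the process has a finite differential entropy rate. In particular, it covers i.i.d. horseshoe priors of every fixed scale, so the scale need not be tuned.

### 4.5 SFAB for Mean Estimation

For $\theta^\star=\mathbb E[Y]\in\mathbb R^d$, the rectifier is $\Delta=\mathbb E[f(X)-Y]$. Let $\widehat\theta^f$ be the average prediction on the unlabelled sample, and define
$$\mathcal C=\widehat\theta^f-\Sigma^{1/2}\,\mathcal R\big(\Sigma^{-1/2}\widehat\Delta\big).$$
Affine maps preserve volume ratios. Hence all the results above apply to $\mathcal C$ when $\widehat\Delta$ is Gaussian with known covariance and $N=\infty$. Log-concavity is also affine invariant, so a log-concave prior on $\Delta$ satisfies Assumption 4.4 for every $\Sigma$. Without normality, coverage holds asymptotically.

**Proposition 4.9 (Asymptotic coverage).** *Fix $d$ and the fields in Algorithm 1. Let $(\beta_n)$ be any deterministic sequence in $\mathbb R^d$. If $W^{(n)}-\beta_n\to\mathcal N(0,I_d)$ in law and $\widehat\beta_n-\beta_n\to0$ in probability, then*
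$$\liminf_{n\to\infty}\Pr\big(\widehat\beta_n\in\mathcal R(W^{(n)})\big)\ge1-\alpha.$$

For $\mathcal C$, take $W^{(n)}=\Sigma^{-1/2}\widehat\Delta$, $\beta_n=\Sigma^{-1/2}\Delta$ and $\widehat\beta_n=\Sigma^{-1/2}(\widehat\theta^f-\theta^\star)$. The hypotheses hold when $N/n\to\infty$, second moments are finite and $\operatorname{cov}(f(X)-Y)$ is nonsingular.

## 5. Examples

### 5.1 Accurate Predictions with Occasional Large Errors

Let the coordinates of $\beta$ be i.i.d. horseshoe with a fixed scale $\tau\le1$. Let $\operatorname{mmse}(\tau)$ be the Bayes squared error per coordinate. Sizes behave as follows as $d\to\infty$, for universal constants $c,C>0$.

| Region | Size |
|---|---|
| Coordinatewise FAB with a union bound | at least $2z_{1-\alpha/d}\sim\sqrt{8\log d}$ |
| Classical ball | $\sqrt{2\pi e}$ |
| Ball with squared radius equal to the Bayes risk | $\sqrt{2\pi e\operatorname{mmse}(\tau)}\ge c\sqrt\tau$ |
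| SFAB, with or without knowledge of $\tau$ | at most $e^{H/d}+o_P(1)$, where $e^{H/d}\le C\tau$ |

The first row holds because a scalar FAB acceptance interval of error level $\alpha/d$ contains $\beta\pm z_{1-\alpha/d}$. For the third, the event $1\le|\beta_1|\le2$ has probability of order $\tau$, and on it the sign of $\beta_1$ remains uncertain even given $|\beta_1|$. For the last, the law of large numbers gives credible regions of size at most $e^{H/d}+o_P(1)$, and $H/d$ is at most the prior entropy of one coordinate, which is $\log(C\tau)$.

### 5.2 Limits

**Theorem 5.1.** *Fix $\alpha$ and $\gamma$, and let $\mathcal D$ be the $\gamma$-credible region of least volume.*

*(a) Under $\pi_0=\mathcal N(0,\tau^2I_d)$, the multivariate FAB region satisfies*
$$\left(\frac{\operatorname{size}\mathcal R^{\rm FAB}}{\operatorname{size}\mathcal D}\right)^2\ge1+\frac1{\tau^2(\tau^2+2)^2}-o_P(1).$$

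*(b) For every $r>1$ there are smooth priors with $J(0)=O(d)$ under which every valid region satisfies $\operatorname{size}\mathcal R\ge r\operatorname{size}\mathcal D$ with probability at least $1-\alpha-o(1)$.*

*(c) There are a constant $c>0$ and product priors with $\frac12I_d\preceq-\nabla^2\log\pi_0\preceq2I_d$ under which every valid region satisfies $\log(\operatorname{size}\mathcal R/\operatorname{size}\mathcal D)\ge c/(\log d)^2$ with probability at least $1-\alpha-o(1)$.*

Part (a) shows that Pratt's region can miss the Bayesian size by an arbitrarily large factor, even for a Gaussian prior. Part (b) shows that Assumption 4.4 cannot simply be dropped from Theorem 4.6. Part (c) shows that the rate in that theorem cannot be improved beyond a power of $\log d$.

## 6. Discussion and Extensions

For a broad class of high-dimensional priors, frequentist coverage costs asymptotically nothing in volume per coordinate. The obstruction in Theorem 5.1(b) is a second, more diffuse prior that generates almost the same data. Our results show that a Lipschitz denoiser rules out this obstruction.

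The comparison is at the exponential scale: ratios of volumes may still be as large as $e^{o(d)}$. The constants in Theorem 4.5 are far too large for practical use. In practice one would fit the fields by score matching on independent data. Proposition 4.3 then guarantees coverage, although we have not evaluated this numerically.

Three questions remain open. For log-concave priors with $J(0)=O(d)$, we place the worst-case rate between $(\log d)^{-2}$ and $(\log d)^{-1/204}$, but do not determine the exponent. Assumption 4.4 is sufficient, but we have no necessary and sufficient condition. Finally, the volume results assume Gaussian noise with known covariance, and a version for non-Gaussian data with $d$ and $n$ growing together would be useful.

---

## S1. Additional Background Material

### S1.1 Time Reversal and Entropy

The following facts are standard (Föllmer, 1985). Fix $0<u<t$. Given $W_t=x$, the reversed path $\widetilde W_a=W_{t-a}$, $0\le a\le t-u$, has density $p_u(\widetilde W_{t-u})/p_t(x)$ with respect to Brownian motion started at $x$. It therefore solves
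$$d\widetilde W_a=s_{t-a}(\widetilde W_a)\,da+d\widetilde B_a.$$
Under Assumption 4.4, couple two solutions through the same noise. Grönwall's inequality gives, for $t\le3$ and any Lipschitz field $g$,
$$\operatorname{Lip}\big(x\mapsto\mathbb E[g(W_u)\mid W_t=x]\big)\le(t/u)^\kappa\operatorname{Lip}(g). \tag{S1}$$

For any prior, Girsanov's theorem shows that the relative entropy of the reversed path, averaged over $W_t$, is $\frac12\int_u^tJ$. As $u\downarrow0$, this increases to the average relative entropy of the whole path. Both path laws are mixtures of the same Brownian bridges, so their relative entropy is that of their endpoints. Thus
$$\Gamma(t)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\beta\mid W_t)\,\big\|\,\mathcal N(W_t,tI_d)\big).$$
When finite, this equals $\mathbb E\log\{\pi_0(\beta)/p_t(W_t)\}$. Taking $t=1$ and using $-\mathbb E\log\phi_1(W-\beta)=\frac d2\log(2\pi e)$ gives (3).

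### S1.2 Log-Concave and Horseshoe Priors

If $\pi_0$ is log-concave, the posterior given $W_t=x$ is proportional to a log-concave function times $\phi_t(x-\cdot)$. Such a law has covariance at most $tI_d$ (Brascamp and Lieb, 1976).

For the horseshoe, by independence and scaling it suffices to treat $d=1$, unit scale and $t\le3/\tau_0^2$. Constants below depend only on $\tau_0$. The density is bounded above and below by constant multiples of $\Lambda(x)=\log(1+x^{-2})$ (Carvalho et al., 2010, Theorem 1). On $(0,\infty)$, $\Lambda$ is decreasing, $\Lambda(x/c)\le c^2\Lambda(x)$ for $c\ge1$, and $\int_0^r\Lambda=r\Lambda(r)+2\arctan r$.

Put $r=\sqrt t$. Treating $|x|\ge2r$ and $|x|<2r$ separately gives
$$\pi_0([x-r,x+r])\asymp r\Lambda(|x|+r).$$
For $k\in\mathbb Z$ we have $|x|+r\le(1+|k|)(|x+kr|+r)$. Shifting the interval by $kr$ therefore multiplies its mass by at most $C(1+|k|)^2$. Hence
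$$\mathbb E[(\beta-x)^2\mid W_t=x]\le Ct\sum_{k\in\mathbb Z}(1+|k|)^4e^{-(|k|-1)_+^2/2}\le C't,$$
which gives Assumption 4.4.

Let $\Gamma_1$ be the function $\Gamma$ of one unit-scale coordinate. It is finite, because $\mathbb E\log^+\pi_0(\beta)<\infty$ and $-\log p_t(w)\le C_t\log(2+|w|)$. Additivity and scaling give $\Gamma(\eta)\le d\,\Gamma_1(\eta/\tau_0^2)$, so (5) holds.

## S2. Proofs

### S2.1 Lemma 4.2 – From Certificates to Volume

By Chebyshev's inequality, the first constraint in (4) fails with probability at most $\varepsilon$. The second fails with probability $\alpha-\varepsilon$. This proves validity. Also,
$$\operatorname{vol}\mathcal R(w)\le\int e^{b-\xi(\beta,w)}\,d\beta\le e^{L(w)+b}.$$

Let $\iota=-\log\pi_0(\beta\mid W)$, which has mean $H$. Then
$$\mathbb E[e^{\iota-\xi-L}\mid W]\le\int e^{-\xi-L}\,d\beta\le1.$$
Since $x_+\le e^x$, we get $\mathbb E(\iota-L)_+\le1+\mathbb E|\xi|\le1+\varsigma$. Consequently
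$$\mathbb E(L-\iota)_+\le\mathbb EL-H+\varsigma+1. \tag{S2}$$

Put $a(W)=\mathbb E[(L-\iota)_+\mid W]$. By Markov's inequality, the posterior density is at most $e^{-L+2a/\gamma}$ outside a set of posterior probability at most $\gamma/2$. Hence $\gamma/2\le\operatorname{vol}(\mathcal D)\,e^{-L+2a/\gamma}$, and
$$\log^+\frac{\operatorname{vol}\mathcal R}{\operatorname{vol}\mathcal D}\le\frac{2a}\gamma+\log\frac2\gamma+b\le\frac2\gamma\Big(a+1+\frac b2\Big).$$
Take expectations, and use (S2) and $b\ge\varsigma\ge4$. ∎

### S2.2 Proposition 4.3 – The SFAB Certificate

**Integral bound.** Write $x_i$ for $x_{t_i}$, and let $\mathcal S$ be the sum inside the expectation that defines $S$. Completing squares gives
$$e^{-\mathcal S}\prod_i\phi_\eta(x_i-x_{i-1})=\prod_i\phi_\eta\big(x_{i-1}-x_i-\eta v_i(x_i)\big).$$
Fix $x_{1/\eta}=w$ and integrate successively over $x_0=\beta,x_1,\dots,x_{1/\eta-1}$. The right-hand side integrates to one. Jensen's inequality under the bridge law then gives
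$$\int\phi_1(w-\beta)e^{-S(\beta,w)}\,d\beta\le1,$$
which is $\int e^{-\xi}d\beta\le e^L$. The function $L$ is bounded because each $g_i$ is bounded and Lipschitz.

**Mean.** Fix $\beta$. Given $W_{t_i}$, the vectors $W+G_i$ and $W+G_i'$ are independent with law $\mathcal N(W_{t_i},2I_d)$. Using this for $T$, and Gaussian integration by parts in each increment for $S$, we obtain
$$\mathbb E_\beta T(W)=\eta\sum_i\mathbb E_\beta\Big[\operatorname{div}v_i(W_{t_i})+\tfrac12|v_i(W_{t_i})|^2\Big]=\mathbb E_\beta S(\beta,W). \tag{S3}$$
Hence $\mathbb E_\beta\xi(\beta,W)=0$.

**Variance.** The bridge is $\beta+t(w-\beta)$ plus a standard bridge, so $\mathbb E|x_i-x_{i-1}|\le\eta|w-\beta|+\sqrt{\eta d}$. Since $\|v_i\|_*\le M$, both $|\nabla_wS|$ and $|\nabla_\beta S|$ are at most
$$M|w-\beta|+M\sqrt{d/\eta}+(M+M^2)\sqrt d.$$
The identity $\mathbb E\operatorname{div}g_i(w+G_i)=\mathbb E\langle g_i(w+G_i),G_i\rangle/(1+t_i)$ gives $\operatorname{Lip}(T)\le(M+M^2)\sqrt d$. Therefore
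$$\max\{|\nabla_w\xi|,|\nabla_\beta\xi|\}\le2M|w-\beta|+5M^2\sqrt{d/\eta}. \tag{S4}$$
The Gaussian Poincaré inequality yields $\mathbb E_\beta\xi^2\le\mathbb E_\beta|\nabla_w\xi|^2\le49M^4d/\eta=\varsigma^2$.

**Oracle inequality.** Average (S3) over the prior. By (2), $\mathbb E\operatorname{div}v(W_t)=-\mathbb E\langle v(W_t),s_t(W_t)\rangle$ for bounded Lipschitz $v$. Hence
$$\mathbb ET(W)=\frac\eta2\sum_i\Big(\|v_i-s_{t_i}\|_{t_i}^2-J(t_i)\Big).$$
As $J$ is nonincreasing, $\frac\eta2\sum_iJ(t_i)\ge\Gamma(1)-\Gamma(\eta)$. The claim follows from (3). ∎

### S2.3 Theorem 4.5 – Dimension-Free Approximation

We first show that a function of $W_t$ can be predicted from the near future almost as well as from the near past.

**Lemma S1.** *Under Assumption 4.4, let $0<\delta\le t/2$, $t+\delta\le3$ and $\psi\in L^2(p_t)$. Put $V_\pm=\mathbb E\operatorname{var}(\psi(W_t)\mid W_{t\pm\delta})$. Then $V_+\le e^{4\kappa\delta/t}\,V_-$.*

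*Proof.* Both sides are continuous in $L^2(p_t)$, so we may take $\psi\in C_c^\infty$. Let $\Psi_r$ solve
$$\partial_r\Psi_r=-\tfrac12s_r(\Psi_r),\qquad\Psi_t=\mathrm{id},\qquad|r-t|\le\delta.$$
The velocity field is smooth and globally Lipschitz, and the heat equation for $p_r$ is its continuity equation. Thus $\Psi_r$ is a diffeomorphism that carries $p_t$ to $p_r$. For $0\le a\le\delta$, set
$$G_\pm=\big[(\nabla\Psi_{t\pm a})^\top\nabla\Psi_{t\pm a}\big]^{-1}.$$
By Grönwall's inequality, the eigenvalues of $G_\pm$ lie in $[\rho^{-1},\rho]$, where $\rho=e^{2\kappa\delta/t}$.

Let $u_a^\pm(x)=\mathbb E[\psi(W_t)\mid W_{t\pm a}=x]$, so that $u_a^+=P_a(\psi p_t)/p_{t+a}$ and $u_a^-=P_a\psi$. These satisfy
$$\partial_au^+=\tfrac12\Delta u^++s_{t+a}\cdot\nabla u^+,\qquad\partial_au^-=\tfrac12\Delta u^-.$$
For $U_a^\pm=u_a^\pm\circ\Psi_{t\pm a}$, the two equations take the same form:
$$\partial_aU^\pm=\tfrac12\big(\Delta u^\pm+s_{t\pm a}\cdot\nabla u^\pm\big)\circ\Psi_{t\pm a}.$$
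Changing variables and integrating by parts gives, for $F\in C_c^\infty$,
$$\int F\,\partial_aU^\pm\,p_t=-\frac12\int\nabla F^\top G_\pm\nabla U^\pm\,p_t.$$

By (S1), the functions $U^\pm$ and their gradients are bounded uniformly in $a$. We may therefore take $F$ to be $U^+$ or $U^-$ times a smooth cutoff, integrate over $a$, and remove the cutoff. This gives
$$V_\pm=\|\psi\|_t^2-\|U_\delta^\pm\|_t^2=\int_0^\delta\!\!\int\big|G_\pm^{1/2}\nabla U^\pm\big|^2p_t$$
and
$$V_++V_-\le2\|\psi\|_t^2-2\langle U_\delta^+,U_\delta^-\rangle_t=\int_0^\delta\!\!\int(\nabla U^+)^\top(G_++G_-)\nabla U^-\,p_t.$$

The matrix $\Xi=G_+^{1/2}G_-^{-1/2}$ has singular values in $[\rho^{-1},\rho]$, and
$$G_+^{-1/2}(G_++G_-)G_-^{-1/2}=\Xi+\Xi^{-\top}.$$
By the singular value decomposition, this matrix has norm at most $\rho+\rho^{-1}$. The Cauchy–Schwarz inequality now gives $V_++V_-\le(\rho+\rho^{-1})\sqrt{V_+V_-}$, which implies $V_+\le\rho^2V_-$. ∎

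*Proof of Theorem 4.5.* Throughout, $\eta$ is small enough in terms of $\kappa$ alone.

**Step 1: truncation and smoothing.** Let $\bar s$ be the projection of $s_t$ onto the centred ball of radius $\eta^{-2}\sqrt d$. Then $\operatorname{Lip}(\bar s)\le\kappa/\eta$ and $\|\bar s\|_*\le\eta^{-2}$. By (2), $\mathbb E|s_t(W_t)|^4\le3d^2/\eta^2$. Since $|s_t-\bar s|\le\eta^2|s_t|^2/\sqrt d$, we get $\|s_t-\bar s\|_t\le\eta\sqrt{3d}$. Also, $|P_{\eta^4}\bar s-\bar s|\le\kappa\eta\sqrt d$ everywhere. Hence
$$\|s_t-P_{\eta^4}\bar s\|_t\le(\kappa+2)\eta\sqrt d. \tag{S5}$$
It remains to approximate $P_{\eta^4}\bar s$ by a field of the form $P_2g$.

**Step 2: a weighted difference operator.** Set
$$K=8\kappa,\quad q=4K,\quad\delta=\eta^{2q+5},\quad j_0=\frac t\delta,\quad j_1=j_0+\frac{\eta^4}\delta,\quad\ell=\frac{t+2}\delta.$$
Then $j_0<j_1<\ell\le 3/\delta$ are integers. Let $\mathcal H_j=L^2(p_{j\delta};\mathbb R^d)$. The operator $P=P_\delta$ is a contraction from $\mathcal H_{j+1}$ to $\mathcal H_j$. Its adjoint is $Qu(x)=\mathbb E[u(W_{j\delta})\mid W_{(j+1)\delta}=x]$, where we suppress the index $j$.

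Apply Lemma S1 coordinatewise, and use $e^{4\kappa/j}\le1+K/j$. For $j_0\le j<\ell$ and $u\in\mathcal H_j$, this gives
$$\|Qu\|^2\ge\Big(1+\frac Kj\Big)\|Pu\|^2-\frac Kj\|u\|^2. \tag{S6}$$
Here the three norms are those of $\mathcal H_{j+1}$, $\mathcal H_{j-1}$ and $\mathcal H_j$, respectively. By (S1), we also have
$$\|Pu\|_*\le\|u\|_*,\qquad\|Qu\|_*\le2\|u\|_*. \tag{S7}$$

Put $\lambda_j=(j/\ell)^q$ and $c_j=\sqrt{1+\lambda_j}$. Since $j_0/\ell\ge\eta/3\ge\eta^2$, for $j_0\le j\le\ell$ we have
$$\eta^{2q}\le\lambda_j\le1,\qquad j\lambda_j\ge\eta^{-4}\ge24K. \tag{S8}$$
Define $A:\bigoplus_{j=j_0}^{\ell}\mathcal H_j\to\bigoplus_{j=j_0}^{\ell-1}\mathcal H_j$ by
$$(Ay)_j=y_j-c_{j+1}Py_{j+1}.$$
Then $\|A\|\le3$ and $(A^*u)_j=u_j-c_jQu_{j-1}$, with the convention $u_{j_0-1}=u_\ell=0$.

**Step 3: a discrete Carleman estimate.** We claim that
$$\|A^*u\|^2\ge\mu\|u\|^2,\qquad\mu=\eta^{4q+5}. \tag{S9}$$
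Expanding the square gives
$$\|A^*u\|^2=\sum_{j=j_0}^{\ell-1}\Big(\|u_j\|^2+c_{j+1}^2\|Qu_j\|^2-2\langle c_jPu_j,u_{j-1}\rangle\Big).$$
Let $a_j=K(1+2\lambda_j)/j$. Since $\lambda_{j+1}-\lambda_j\ge4K\lambda_j/j$ and $c_j^2\le2$, we have $(1+K/j)c_{j+1}^2\ge(1+a_j)c_j^2$. Use (S6), and then
$$(1+a_j)\|z\|^2-2\langle z,u_{j-1}\rangle\ge-\frac{\|u_{j-1}\|^2}{1+a_j}\qquad\text{with }z=c_jPu_j.$$
After shifting the index, we obtain
$$\|A^*u\|^2\ge\sum_{j=j_0}^{\ell-1}\left[\frac{a_{j+1}}{1+a_{j+1}}-\frac{K(1+\lambda_{j+1})}j\right]\|u_j\|^2.$$
Now
$$\frac{a_{j+1}}{1+a_{j+1}}\ge\frac{K(1+2\lambda_{j+1})}{j+4K}\ge\frac Kj\Big(1+2\lambda_{j+1}-\frac{12K}j\Big).$$
By (S8), each bracket is therefore at least
$$\frac Kj\Big(\lambda_{j+1}-\frac{12K}j\Big)\ge\frac{K\lambda_j}{2j}\ge\frac K6\,\eta^{2q}\delta\ge\mu.$$
This proves (S9).

**Step 4: construction of $g$.** Let $\omega_j=\prod_{k=j_0+1}^jc_k$, so that $1=\omega_{j_0}\le\omega_j\le2^{\ell/2}$. Define
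$$y_j^0=\omega_j^{-1}P^{j_1-j}\bar s\quad(j\le j_1),\qquad y_j^0=0\quad(j>j_1).$$
Then $y_{j_0}^0=P_{\eta^4}\bar s$. All components of $Ay^0$ vanish except the one at $j_1$, which is $\bar s/\omega_{j_1}$. By (S8), $\log\omega_{j_1}\ge(j_1-j_0)\eta^{2q}/4=1/(4\eta)$. Thus
$$\|Ay^0\|\le\eta^{-2}e^{-1/(4\eta)}\sqrt d. \tag{S10}$$

Iterate $y^{k+1}=y^k-\frac19A^*Ay^k$. By (S9), the spectrum of $AA^*$ lies in $[\mu,9]$, so $\|Ay^k\|\le(1-\mu/9)^k\|Ay^0\|$. Stop at $k_*=\lceil9\ell/\mu\rceil$, and put $y=y^{k_*}$ and $g=\omega_\ell y_\ell$. Summing the increments gives
$$\|y-y^0\|\le\frac3\mu\|Ay^0\|,\qquad\text{while}\qquad\|Ay\|\le e^{-\ell}\|Ay^0\|.$$
Since $P^{\ell-j_0}=P_2$, telescoping yields
$$y_{j_0}-P_2g=\sum_{j=j_0}^{\ell-1}\omega_jP^{j-j_0}(Ay)_j.$$
The norm of this sum is at most $\ell\,2^{\ell/2}e^{-\ell}\|Ay^0\|\le\|Ay^0\|$. By (S10),
$$\|P_2g-P_{\eta^4}\bar s\|_t\le\frac4\mu\|Ay^0\|\le4\eta^{-4q-7}e^{-1/(4\eta)}\sqrt d\le\eta\sqrt d.$$
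Together with (S5), this gives $\|P_2g-s_t\|_t^2\le(\kappa+3)^2\eta^2d\le\eta d$.

**Step 5: the global bound.** By (S7), $A$ and $A^*$ increase $\max_j\|y_j\|_*$ by factors of at most $3$ and $4$. One iteration thus increases it by a factor of at most $1+12/9<3$. Since $k_*\le27\eta^{-6q-10}+1$,
$$\|g\|_*\le2^{\ell/2}\,3^{k_*}\,\eta^{-2}\le\exp(\eta^{-6q-11}).$$
Finally, $6q+11=192\kappa+11\le203\kappa$. ∎

### S2.4 Theorem 4.6 and Corollary 4.7 – Bayesian Volume

Take $1/\eta=\lfloor(\frac1{16}\log d)^{1/(203\kappa)}\rfloor$. For large $d$, we have $\eta\le\min\{\eta_0,\eta_d\}$. Run Algorithm 1 with the fields of Theorem 4.5 and $M=d^{1/16}$. The resulting region is valid, and for $d\ge d_0(\kappa,\alpha)$,
$$b\le10(\alpha\eta)^{-1/2}d^{7/8}\le\eta d/4.$$
If $\Gamma(\eta_d)=\infty$ there is nothing more to prove. Otherwise $\Gamma(1)<\infty$, and Proposition 4.3 gives $\mathbb EL-H\le\Gamma(\eta)+\eta d/2$. Apply Lemma 4.2 and divide by $d$ to obtain Theorem 4.6.

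Under (5), $\Gamma(\eta_d)=o(d)$, so the first claim of Corollary 4.7 follows from Markov's inequality. For the second, put $u=\frac d3\log r$. On $\{L-\iota\le u\}$ the posterior density is at most $e^{u-L}$. Averaging (1) for $\mathcal R'$ over the prior therefore gives
$$1-\alpha\le\Pr(\log\operatorname{vol}\mathcal R'>L-2u)+\Pr(L-\iota>u)+e^{-u}.$$
The last two terms vanish as $d\to\infty$, by (S2). On the first event, $\log\operatorname{vol}\mathcal R\le\log\operatorname{vol}\mathcal R'+2u+b$, and $b\le u$ for large $d$. ∎

### S2.5 Theorem 4.8 – Adaptation

**Construction.** For each $k\ge0$, choose a countable subset of $C_c^\infty(\mathbb R^{2k+1})$ that is uniformly dense in $C_0(\mathbb R^{2k+1})$. A member $\psi$ defines a field by
$$g^\psi(x)_l=\psi(x_{l-k},\dots,x_{l+k})\qquad(k<l\le d-k),$$
with the remaining coordinates equal to zero. The norm $\|g^\psi\|_*$ is bounded independently of $d$, and $P_2g^\psi=g^{P_2\psi}$.

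Enumerate all finite lists $(\psi_1,\dots,\psi_{1/\eta})$ of such functions. By Proposition 4.3, the $r$-th list gives a certificate $(\xi_r,L_r)$ with scale $C_r\sqrt d$, where $C_r$ does not depend on $d$. Choose $r_d\to\infty$ so slowly that $\sum_{r\le r_d}C_r^2\le d^{1/4}$. For the finitely many $d$ for which this is impossible, use the classical ball.

Let $\hat r(w)$ be the first minimiser of $L_r(w)$ over $r\le r_d$, and put $(\xi,L)=(\xi_{\hat r},L_{\hat r})$. The integral bound holds for each $w$, and $\xi^2\le\sum_{r\le r_d}\xi_r^2$. This is therefore a certificate with scale $d^{5/8}$, for which $b=O(d^{7/8})$. Let $\mathcal R_d$ be its region.

For each fixed $r$, we have $\mathbb EL\le\mathbb EL_r$ for large $d$. By Lemma 4.2 and Proposition 4.3, it suffices to find fixed lists that make
$$\limsup_{d\to\infty}\frac1d\Big(\Gamma(\eta)+\frac\eta2\sum_i\|g^{P_2\psi_i}-s_{t_i}\|_{t_i}^2\Big) \tag{S11}$$
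arbitrarily small.

**Locality of the score.** Extend $B_t$ and $W_t$ to all coordinates in $\mathbb Z$. Let $\sigma_t$ be the conditional expectation of $-B_t(0)/t$ given all coordinates of $W_t$, and let $\sigma_{t,k}$ be its conditional expectation given coordinates $-k,\dots,k$. By martingale convergence, $\sigma_{t,k}\to\sigma_t$ in $L^2$.

By (2) and stationarity, the $l$-th coordinate of $s_t$, after a shift, is the same conditional expectation given coordinates $1-l,\dots,d-l$. For $k<l\le d-k$, its $L^2$ distance from $\sigma_{t,k}$ is thus at most $\|\sigma_t-\sigma_{t,k}\|_{L^2}$. It follows that $J(t)/d\le\mathbb E\sigma_t^2$ and $J(t)/d\to\mathbb E\sigma_t^2$.

By Fatou's lemma and $\Gamma(1)=O(d)$, the function $t\mapsto\mathbb E\sigma_t^2$ is integrable on $(0,1)$. Hence $\sup_d\Gamma(\eta)/d\to0$ as $\eta\to0$, which controls the first term of (S11).

**Approximation.** For any probability measure $\nu$ on $\mathbb R^{2k+1}$, the space $P_2C_0$ is dense in $L^2(\nu)$. Indeed, if $u$ is orthogonal to it, then $(u\nu)*\phi_2=0$, and Fourier transformation gives $u\nu=0$.

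Now fix $\eta$. For each $t_i$, first take $k$ large, and then choose $\psi_i$ so that $P_2\psi_i$ is close to $\sigma_{t_i,k}$ in $L^2$. The $2k$ boundary coordinates contribute at most $2k/t_i=o(d)$ to the squared error. The second term of (S11) can therefore be made arbitrarily small. ∎

### S2.6 Proposition 4.9 – Asymptotic Coverage

Let $F_n(u,z)=\xi(\beta_n+u,\beta_n+z)$ and $Z\sim\mathcal N(0,I_d)$. By (S4) and $\mathbb EF_n(0,Z)=0$, these functions are uniformly bounded and uniformly Lipschitz on compact sets. Every subsequence thus has a further subsequence converging locally uniformly to some $F$. By Fatou's lemma, $\mathbb EF(0,Z)^2\le\varsigma^2$.

Along this subsequence, $\big(\xi(\widehat\beta_n,W^{(n)}),\,|W^{(n)}-\widehat\beta_n|^2\big)$ converges in law to $(F(0,Z),|Z|^2)$. By the portmanteau theorem, the limit superior of the non-coverage probability is at most
$$\Pr(F(0,Z)\ge b)+\Pr\big(|Z|^2\ge\chi^2_{d,1-\alpha+\varepsilon}\big)\le\alpha.\qquad∎$$

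### S2.7 Theorem 5.1 – Limits

**Part (a).** Put $v=1+\tau^2$. The FAB region accepts $\beta$ when $|W-\beta|^2-|W|^2/v$ is at most its $(1-\alpha)$-quantile. Under $\beta$, this statistic has mean $d-(|\beta|^2+d)/v$ and variance at most $2d+4|\beta|^2$. Uniformly over $|\beta|=O(\sqrt d)$, the quantile is therefore within $O(\sqrt d)$ of the mean.

Under the prior, $|W|^2=vd+O_P(\sqrt d)$. Completing the square shows that the region contains a ball centred at $vW/(v+1)$ with squared radius
$$\frac{vd}{v+1}\Big(2-\frac1v-\frac v{v+1}\Big)-o_P(d)=d\Big(\frac{v-1}v+\frac1{v(v+1)^2}\Big)-o_P(d).$$
The credible ball has squared radius $d(v-1)/v+o(d)$, and the claim follows.

**A common lower bound for (b) and (c).** Under the prior $\mathcal N(0,I_d)$, we have $W\sim\mathcal N(0,2I_d)$, and the posterior is $\mathcal N(W/2,I_d/2)$. Its negative log-density at $\beta$ is $H_0+O_P(\sqrt d)$, where $H_0=\frac d2\log(\pi e)$. The argument of Section S2.4, with $H_0$ in place of $L$ and $u=d^{2/3}$, shows that every valid region satisfies
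$$\Pr\big(\log\operatorname{vol}\mathcal R(W)\ge H_0-2d^{2/3}\big)\ge1-\alpha-o(1). \tag{S12}$$
This event depends only on $W$. Hence (S12) holds under any prior whose marginal is within $o(1)$ of $\mathcal N(0,2I_d)$ in total variation.

It remains to find such priors together with small sets $E(W)$ for which $\Pr(\beta\in E(W))\to1$. With probability tending to one, such a set has posterior probability at least $\gamma$, and so $\operatorname{vol}\mathcal D\le\operatorname{vol}E$.

**Part (b).** We use a random codebook, as in channel resolvability (Han and Verdú, 1993). Let $\sigma=1/(10r)$. Draw $3^d$ independent centres from $\mathcal N(0,(1-\sigma^2)I_d)$, and let $\pi_0$ be the equal mixture of the Gaussians with these centres and covariance $\sigma^2I_d$. Then $J(0)\le d/\sigma^2$. The expected $\chi^2$-divergence of the marginal from $\mathcal N(0,2I_d)$ is
$$3^{-d}\Big[\Big(\frac2{1+\sigma^2}\Big)^d-1\Big]\le(2/3)^d.$$
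Fix centres for which the divergence is at most this bound, so that (S12) holds.

Let $E$ be the union of the balls of radius $2\sigma\sqrt d$ around the centres. Its prior probability tends to one, and
$$\operatorname{vol}E\le3^d(2\sigma)^d(2\pi e)^{d/2}=(6\sqrt2\,\sigma)^de^{H_0}.$$
Since $6\sqrt2\,\sigma<1/r$, the claim follows from (S12).

**Part (c).** We use an oscillating perturbation, as in lower bounds for deconvolution (Fan, 1991). Put $k^2=8\log d$ and $a=1/(8k^2)$. Let the coordinates be independent, with density proportional to $e^{-x^2/2}(1+a\cos kx)$. The second derivative of the negative log-density lies in $[1/2,2]$.

The marginal density of one coordinate of $W$, divided by that of $\mathcal N(0,2)$, is
$$\frac{1+ae^{-k^2/4}\cos(kw/2)}{1+ae^{-k^2/2}}=1+O(d^{-2}),$$
so (S12) holds. Define
$$E(w)=\Big\{\beta:\ |\beta-w/2|^2\le\frac d2+d^{2/3},\ \ \sum_l\cos(k\beta_l)\ge\frac{ad}4\Big\}.$$
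We have $\mathbb E\beta_1^2=1+O(d^{-2})$ and $\mathbb E\cos(k\beta_1)=a/2+O(d^{-2})$. Chebyshev's inequality therefore gives $\Pr(\beta\in E(W))\to1$.

On $E(w)$, the density of $\mathcal N(w/2,I_d/2)$ is at least $\exp(-H_0-d^{2/3})$. Under this Gaussian law, the variables $\cos(k\beta_l)$ are independent, with means at most $d^{-2}\le a/8$ for large $d$. By Hoeffding's inequality, $E(w)$ has Gaussian probability at most $e^{-a^2d/128}$. Thus
$$\log\operatorname{vol}E(w)\le H_0+d^{2/3}-a^2d/128.$$
Since $a=1/(64\log d)$, comparison with (S12) proves the claim. ∎
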